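# Generating from the Strauss process in time polynomial in the intensity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huber's stitching algorithm draws exactly from the Strauss process in finite expected time, but its cost can grow faster than every power of the intensity $\lambda$. *Cluster stitching* is a perfect simulation method that removes this growth. In dimension $d\ge2$, on a window that is $L$ interaction radii wide, its expected running time is $\lambda^{O(L^{d-1})}$ for every fixed penalty $\gamma\in[0,1)$ and every $\lambda\ge 2$. No mixing condition is needed. For planar windows of general shape and rational $\gamma\in(0,1)$, the exponent cannot be lowered to $o(L)$ unless the randomized exponential time hypothesis fails.

## 1 Introduction

For a finite set $x\subset\mathbb R^d$, let $c_r(x)$ count the pairs of points of $x$ at distance at most $r$. The *Strauss process* [20] with penalty $\gamma\in[0,1]$ has unnormalized density $\gamma^{c_r(x)}$ with respect to a Poisson process, where $0^0=1$. Lengths will be measured so that $r=1$. The Poisson process may have any rate function $u:[0,L]^d\to[0,\lambda]$. The usual process on a window $S$ is the case $u=\lambda\mathbb I_S$.

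Basic acceptance rejection needs at most $e^{\lambda L^d}$ Poisson draws on average. The perfect simulation methods that improve on it fall into three groups.

- *Local methods.* These include dominated coupling from the past [14], swap chains [12] and partial rejection sampling [11, 18]. Anand, Göbel, Pappik and Perkins [2] obtain near-linear time under strong spatial mixing. Göbel et al. [10] prove that condition up to a spectral threshold, which in the plane is $(1-\gamma)\pi\lambda\approx7.56$. These running time guarantees do not cover large $\lambda$.
- *Importance sampling.* Moka, Juneja and Mandjes [17] improve the proposal used in acceptance rejection, and analyze the result for hard spheres.
- *Stitching.* Huber [13] samples two halves of the window recursively and accepts with probability equal to the penalty across the cut. He proves that the output is exact and that the expected number of draws is finite. No explicit bound is given, and the growth in $\lambda$ is reported to be exponential at a small rate.

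Stitching is not polynomial in $\lambda$. To see this, take $0<\gamma<1$ and put
$$\beta=\log(1/\gamma),\qquad Q_n(t)=\gamma^{\binom n2}t^n/n!,\qquad Q(t)=\sum_{n\ge0}Q_n(t).$$
For $\theta\ge2$, with constants depending on $\gamma$,
$$\frac{\theta^2}{2\beta}-O(\theta\log\theta)\le\log Q(e^\theta)\le\frac{\theta^2}{2\beta}+O(\theta).\tag{1}$$
The lower bound comes from the term $n=\lceil\theta/\beta\rceil$. The upper bound comes from maximizing $n\theta-\beta\binom n2$ and using $\sum 1/n!=e$. Now cut a window $S$ of diameter at most 1 into equal halves, and let $t=\lambda|S|$. The halves are accepted with probability $Q(t)/Q(t/2)^2$, which is $\lambda^{-\Theta(\log\lambda)}$ by (1).

The method given here has a polynomial bound at every intensity, and the degree is of the order of the boundary of the cube rather than its volume. Let
$$m=\min\{j\ge1:\ 2\lambda\gamma^j\le j+1\}.$$
For $\lambda\ge2$ one has $m\le2\lambda$. Also $m=1$ when $\gamma=0$, and $m\le\lceil\beta^{-1}\log\lambda\rceil$ when $0<\gamma<1$.

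Running time counts real arithmetic operations (including $\exp$, $\log$ and rounding) and uniform draws. Integrating $u$ over an axis-parallel cube also counts as one step, as does drawing a point from $u$ restricted to such a cube. Both are elementary when $u=\lambda\mathbb I_S$ and $S$ is a box.

**Theorem 1.** *For each $d\ge2$ there are a constant $\alpha_d$ and an algorithm with the following property. For all $L\ge1$, $\lambda\ge2$, $\gamma\in[0,1]$ and measurable $u:[0,L]^d\to[0,\lambda]$, it returns an exact draw from the Strauss process in expected time at most*
$$(\lambda e^m)^{\alpha_dL^{d-1}}.$$
*For $\gamma<1$ this is $\lambda^{O(L^{d-1})}$, where the constant depends only on $d$ and $\gamma$.*

In the setting of [13], the unit square with radius $r\le1$, the bound reads $(2+\lambda r^2)^{O(1/r)}$. I know of no earlier bound with an exponent of boundary order that holds at all intensities. Below the spectral threshold the local methods remain much faster.

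Section 2 shows how to remove one small cell from a discrete model at polynomial cost. Section 3 applies this along cuts of the window and proves Theorem 1. Section 4 gives the lower bound, and Section 5 concludes.

## 2 Acceptance rejection and clusters

A *site model* consists of a finite set of sites, weights $w(p)\ge0$, and a symmetric, reflexive relation called *closeness*. The sites are partitioned into *cells*, and any two sites of a cell are close. A configuration $z$ puts $z_p\in\{0,1,\dots\}$ points at each site $p$. With $c(z)$ the number of close pairs of points, set
$$\Phi(z)=\gamma^{c(z)}\prod_p\frac{w(p)^{z_p}}{z_p!},\qquad Z=\sum_z\Phi(z).$$
The goal is to draw from $\Phi/Z$.

Let $y$ be a configuration outside a cell $B$. Write $\deg_y(p)$ for the number of points of $y$ close to $p$, and $w^y(p)=w(p)\gamma^{\deg_y(p)}$. For $\Delta\subseteq B$, the multinomial theorem shows that the extensions of $y$ by $n$ points in $\Delta$ have total weight
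$$\Phi(y)\,Q_n(w^y(\Delta)).\tag{2}$$
Under $\Phi$ restricted to these extensions, the $n$ points are independent, each with law proportional to $w^y$ on $\Delta$.

Fix a cell $C$. Let $B_1,\dots,B_k$ be its *neighbors*, the other cells that contain a site close to some site of $C$. The list may be padded with empty cells, and $k\ge1$. Assume that $C$ and each $B_i$ have weight at most $\lambda$, where $\lambda\ge2$.

Say that $\Delta\subseteq C$ *decides* a site $b\notin C$ if $b$ is close either to all sites of $\Delta$ or to none. Say that $\Delta$ *half-decides* a configuration $y$ if, for each $i$, it decides at least half of the points of $y$ in $B_i$.

A collection $\mathcal D$ of subsets of $C$ is a *$K$-family* if the following holds for every configuration $y$ outside $C$: the cell $C$ is the union of at most $K$ members of $\mathcal D$, each of which half-decides $y$ or has $w(\Delta)\le1$. This property is preserved when weights are lowered or other cells are deleted. Fix a $K$-family $\mathcal D$.

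In this section a *subcall* is an independent exact draw from the model with $C$ deleted and with weights at most $w$. Write $Z'(v)$ for the normalizing constant of that model with weights $v$.

### 2.1 Choosing a cluster

A *cluster* is either the pair $(0,\emptyset)$ or a pair $F=(n,\Delta)$ with $1\le n\le m$, $\Delta\in\mathcal D$ and $w(\Delta)>1$. Let $H\le1+m|\mathcal D|$ be the number of clusters.

Let $E(F)$ be the set of configurations that have exactly $n$ points in $C$, all in $\Delta$, and whose other points are all decided by $\Delta$. For $b\notin C$, let $g_F(b)$ be $\gamma^n$ if $b$ is close to all of $\Delta$, $1$ if it is close to none of $\Delta$, and $0$ otherwise. On $E(F)$ the interaction between $C$ and the rest is the product of $g_F$ over the outside points. Hence
$$Z_F:=\Phi(E(F))=Q_n(w(\Delta))\,Z'(wg_F).\tag{3}$$
A draw from $\Phi$ restricted to $E(F)$ therefore needs one subcall, with weights $wg_F$, and $n$ independent points of $\Delta$.

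The first task is to pick $F$ with probability $Z_F/Z_*$, where $Z_*=\sum_FZ_F$, without knowing these numbers. Draw $\tau$ uniformly from $[0,1]$, draw $Y$ by a subcall with weights $w\cdot(1-\tau(1-g_F))$, and set
$$\xi_F=\log Q_n(w(\Delta))-\sum_{b\notin C}(1-g_F(b))\,w(b)\,\gamma^{\deg_Y(b)}.$$
This is a path sampling estimator [8]. It is used in the following variant of the exponential Bernoulli race of Dughmi, Hartline, Kleinberg and Niazadeh [6]. (Bernoulli factories are also applied to ratios of normalizing constants in [2].) Let $W=(k+1)\lambda+m\log(m\lambda)$.

> **Choose**
>
> 1. Draw a cluster $F$ uniformly.
> 2. Do the following a Poisson($W$) number of times. For every cluster $G$, let $\bar\xi_G$ be the mean of $\lceil HW^2\rceil$ fresh copies of $\xi_G$. With probability $(\max_G\bar\xi_G-\bar\xi_F)/W$, start again at line 1.
> 3. Return $F$.

**Lemma 1.** *Choose returns $F$ with probability $Z_F/Z_*$, using at most $6H^3W^3$ subcalls on average.*

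*Proof.* Termwise differentiation gives $\partial\log Z'(v)/\partial v(b)=\mathbb E\gamma^{\deg_Y(b)}$, where $Y$ is drawn with weights $v$. Integrating along the segment from $w$ to $wg_F$ and using (3),
$$\mathbb E\xi_F=\log Z_F-\log Z'(w).$$

If $m\ge2$, the minimality of $m$ gives $\gamma^{m-1}>1/\lambda$. So every cluster satisfies $(m\lambda)^{-m}\le Q_n(w(\Delta))\le e^\lambda$, and this is also clear when $m=1$. The sum in $\xi_F$ lies in $[0,k\lambda]$, since $g_F=1$ outside the neighbors of $C$. Thus all the $\xi_G$ lie in one interval of length $W$, and line 2 uses a valid probability.

Let $\xi^*=\mathbb E\max_G\bar\xi_G$. By Poisson thinning, an attempt that draws $F$ reaches line 3 with probability $\exp(\mathbb E\xi_F-\xi^*)$. This is proportional to $Z_F$. Moreover,
$$\xi^*\le\max_G\mathbb E\xi_G+\Big(\sum_G\operatorname{Var}\bar\xi_G\Big)^{1/2}\le\max_G\mathbb E\xi_G+1.$$
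So each attempt succeeds with probability at least $1/(eH)$. An attempt uses at most $WH\lceil HW^2\rceil$ subcalls on average, and Wald's identity gives the bound. ∎

### 2.2 From clusters to all configurations

The sets $E(F)$ need not cover all configurations, so a draw from them cannot serve directly as a proposal. The $K$-family only guarantees that half of the neighboring points are decided. The gap between half and all is closed by the inequality
$$2p^{n/2}\le Tp^n+1/T,\qquad T>0.$$
On the right, the first term corresponds to configurations in which every point is decided. The second is a small multiple of the target law itself, so the algorithm will use its own output as one of its proposals.

Let $\Omega$ be the set of configurations with at most $m$ points in each of $C,B_1,\dots,B_k$. For $F=(n,\Delta)$ and $0\le j\le k$, let $E_j(F)$ consist of those $z\in\Omega$ such that

- $z$ has exactly $n$ points in $C$, all in $\Delta$;
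- $\Delta$ decides all points of $z$ in $B_1,\dots,B_j$;
- $\Delta$ decides at least half of the points of $z$ in each of $B_{j+1},\dots,B_k$.

Thus $E_k(F)=E(F)\cap\Omega$. Define
$$A=e^KK^m,\qquad R=(4^mAH)^{2^k},\qquad a_j=R^{1-2^{j-k}},\qquad a=Aa_0.$$
Then
$$a_k=1,\qquad 4^maH=R,\qquad a_{j-1}=2^m\sqrt{a_j\,aH}.\tag{4}$$

The next three procedures may *fail*. If a procedure fails, so does the one that called it.

> **Level**$(k)$
>
> 1. Draw $F$ using Choose, and draw $z$ from $\Phi$ restricted to $E(F)$.
> 2. If $z\in\Omega$, return $(F,z)$. Otherwise fail.

> **Level**$(j-1)$, for $1\le j\le k$
>
> 1. Flip a fair coin. On heads, get $(F,z)$ from Level$(j)$. On tails, get $z$ from Capped and draw $F$ uniformly. Let $\Delta$ be the set in $F$.
> 2. Let $y$ be the part of $z$ outside $B_j$. Fail unless $y$ meets the conditions that $E_j(F)$ places on the cells other than $B_j$.
> 3. Let $n'$ be the number of points of $z$ in $B_j$. Let $p$ be the fraction of $w^y(B_j)$ carried by sites that $\Delta$ decides, with $p=1$ if $n'=0$. Let $h=\mathbb P(\mathrm{Bin}(n',p)\ge n'/2)$. Continue with probability
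> $$\frac{2h/a_{j-1}}{p^{n'}/a_j+1/(aH)},$$
> and otherwise fail.
> 4. Redraw the $n'$ points of $B_j$ independently in proportion to $w^y$, conditioned on at least half being decided by $\Delta$. Return $F$ and the new configuration.

> **Capped**
>
> 1. Get $(F,z)$ from Level$(0)$, and keep only the part $y$ of $z$ outside $C$.
> 2. Continue with probability
> $$\frac{\sum_{n=0}^mQ_n(w^y(C))}{A\sum_{(n,\Delta)}Q_n(w^y(\Delta))},$$
> and otherwise fail. The lower sum is over the clusters whose set half-decides $y$.
> 3. Draw $n\in\{0,\dots,m\}$ in proportion to $Q_n(w^y(C))$. Add $n$ independent points of $C$ drawn in proportion to $w^y$, and return the result.

**Lemma 2.** *The two displayed ratios are at most 1. Capped terminates with probability 1, runs Choose exactly once, and returns each $z\in\Omega$ with probability $\Phi(z)/(aZ_*)$.*

*Proof.* Start with the ratio in Level$(j-1)$. Since $n'\le m$, a union bound gives $h\le2^mp^{n'/2}$. By the arithmetic-geometric mean inequality and (4),
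$$\frac{p^{n'}}{a_j}+\frac1{aH}\ge\frac{2p^{n'/2}}{\sqrt{a_jaH}}\ge\frac{2h}{a_{j-1}}.$$

In Capped, the empty cluster always contributes 1 to the lower sum. If $w^y(C)\le K$, the upper sum is at most $e^K\le A$. Otherwise, one of the at most $K$ covering sets for $y$ has $w^y(\Delta)\ge w^y(C)/K>1$. This set has $w(\Delta)>1$, so it half-decides $y$, and $(n,\Delta)$ is a cluster for $1\le n\le m$. As $Q_n(w^y(C))\le K^mQ_n(w^y(\Delta))$, the ratio is again at most 1.

Each procedure other than Level$(k)$ calls exactly one procedure. The chain of calls reaches Level$(k)$ at the first run of $k$ consecutive heads, which takes fewer than $2^{k+1}$ flips on average. This proves termination, and shows that Choose runs once.

It remains to find the output law. Define the finite measures
$$\psi_j(F,z)=\frac{\Phi(z)\,\mathbb I(z\in E_j(F))}{a_jZ_*},\qquad \psi(z)=\frac{\Phi(z)\,\mathbb I(z\in\Omega)}{aZ_*}.$$
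What a procedure does after its inner call is a substochastic kernel. It therefore acts linearly on measures and does not increase $\ell^1$ distances.

First feed $\psi_0$ into Capped. By (2), each $y$ that obeys the caps receives mass $\Phi(y)/(a_0Z_*)$ times the lower sum in line 2. Lines 2 and 3 then produce exactly $\psi$.

Next feed $\psi_j$ and $\psi$ into the two branches of Level$(j-1)$. Fix a triple $(F,y,n')$ with $n'\le m$ that passes line 2, and put $\chi=\Phi(y)Q_{n'}(w^y(B_j))/Z_*$. By (2), this triple receives mass
$$\frac\chi2\Big(\frac{p^{n'}}{a_j}+\frac1{aH}\Big).$$
After line 3 its mass is $\chi h/a_{j-1}$. That is its mass under $\psi_{j-1}$, because $E_{j-1}(F)$ and $E_j(F)$ place the same conditions on $y$. Line 4 supplies the conditional law of $\psi_{j-1}$ given the triple. So the result is $\psi_{j-1}$.

Finally, let $\varepsilon_j<\infty$ be the $\ell^1$ distance between $\psi_j$ and the actual (subprobability) output law of Level$(j)$. Lemma 1 gives $\varepsilon_k=0$. By the last two paragraphs, the output law of Capped is within $\varepsilon_0$ of $\psi$, and $\varepsilon_{j-1}\le(\varepsilon_j+\varepsilon_0)/2$. Downward induction gives $\varepsilon_j\le(1-2^{j-k})\varepsilon_0$. Taking $j=0$ forces $\varepsilon_0=0$. ∎

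The proof does not assume that $\psi$ has total mass at most 1. That fact is a consequence, and it will yield inequality (5) below.

### 2.3 Lifting the caps

> **Remove-cell**
>
> 1. Get $z$ from Capped.
> 2. For each $B$ among $C,B_1,\dots,B_k$ in turn, let $y$ be the current configuration outside $B$, and let $t=w^y(B)$.
>    - If $B$ has fewer than $m$ points, continue with probability $1/2$.
>    - If $B$ has $m$ points, draw $i\ge0$ with probability $2^{-i-1}$ and continue with probability $2^iQ_{m+i}(t)/Q_m(t)$. Then add $i$ independent points of $B$ drawn in proportion to $w^y$.
> 3. If Capped failed or some step did not continue, start again at line 1. Otherwise return the configuration.

**Lemma 3.** *Remove-cell returns an exact draw from $\Phi/Z$. Its expected number of subcalls is at most*
$$2^{k+1}R\,(6H^3W^3+1)\le(\lambda e^m|\mathcal D|)^{O(1)},$$
*where the constant depends only on $k$ and $K$. The expected cost of its other steps is at most this bound times a polynomial in $\lambda$, $|\mathcal D|$ and the number of sites. Furthermore,*
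$$Z\le2^{k+1}R\,\max_FZ_F.\tag{5}$$

*Proof.* For $n\ge m$ and $t\le\lambda$, the definition of $m$ gives
$$Q_{n+1}(t)=\frac{t\gamma^n}{n+1}\,Q_n(t)\le\frac12Q_n(t).$$
So line 2 uses valid probabilities. By (2), each step of line 2 turns a multiple of $\Phi$ with a cap on $B$ into half that multiple of $\Phi$ without the cap on $B$.

By Lemma 2, one round therefore returns each $z$ with probability $\Phi(z)/(2^{k+1}aZ_*)$. This proves exactness, and shows that a round succeeds with probability $Z/(2^{k+1}aZ_*)$. Since $Z_F\le Z$ and $aH\le R$, this probability is at least $1/(2^{k+1}R)$. Since it is at most 1, (5) follows.

A round runs Choose once and makes one further subcall, so Wald's identity bounds the number of subcalls. The remaining steps evaluate explicit finite sums and draw from explicit discrete laws. ∎

## 3 Cluster stitching for the Strauss process

In this section, implied constants depend only on $d$.

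### 3.1 Passing to sites

The continuous process is first replaced by one on a grid, as in [7], and the error is then removed by rejection. Choose $b_d\ge1$ so that the shell $\{x:\big||x|-\rho\big|\le t\}$ has volume at most $b_dt$ whenever $0\le\rho\le1$ and $0\le t\le1/2$.

Cover $[0,L]^d$ by a grid of cubes of diameter $1/2$, extending $u$ by zero. These cubes give the cells. With $q=\lceil b_d\lambda\rceil$, divide each cube into $q^d$ *patches* of diameter $\eta=1/(2q)$. Divide each patch into *pixels* of diameter $\delta=\eta/\lceil\lambda L^d\rceil$.

The sites are the pixel centers, and the weight of a site is the integral of $u$ over its pixel. Two sites are close if their distance is at most $\rho=1-\delta$. There are $(\lambda L)^{O(1)}$ sites, and each cell has weight at most $\lambda$.

Put $\kappa=\lfloor2\sqrt d\rfloor+1$. Cells whose indices differ by more than $\kappa$ in some coordinate are not neighbors. So one may take $k=(2\kappa+1)^d$.

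> **Strauss-from-sites**
>
> 1. Draw a configuration from the site model.
> 2. Replace each point by an independent draw from $u$ restricted to its pixel, giving $X$. Let $c^-(X)$ count the pairs whose sites are close.
> 3. Return $X$ with probability $\gamma^{c_1(X)-c^-(X)}$. Otherwise start again.

**Lemma 4.** *The output is an exact draw from the Strauss process, and each round succeeds with probability at least $1/2$.*

*Proof.* After line 2, $X$ has unnormalized density $\gamma^{c^-(x)}$ with respect to the Poisson process. Each point is within $\delta/2$ of its site, so $c^-\le c_1$. Line 3 is then ordinary acceptance rejection.

A pair counted by $c_1$ but not by $c^-$ has distance in $(1-2\delta,1]$. Adding points never increases $\gamma^{c^-}$. By the Mecke formula, the expected number of such pairs is therefore at most its Poisson value, which is at most $\lambda^2L^db_d\delta/2\le1/2$. When there is no such pair, line 3 accepts. ∎

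### 3.2 A small family

The geometric input is the cutting lemma of Chazelle and Friedman [3]; see also [16, §6.5]. It is needed in the following form.

*For each $D\ge2$ there is $K_0$ such that, given any finite set of hyperplanes in $\mathbb R^D$, the space can be covered by at most $K_0$ full-dimensional polyhedra with two properties. Each is an intersection of at most $D+1$ closed half-spaces, and the interior of each meets at most a quarter of the hyperplanes.*

The next lemma is a weighted relative of the results of Alon et al. [1] on homogeneous pairs of sets in semi-algebraic graphs.

**Lemma 5.** *Every cell has a $K$-family with $K=O(1)$ and $\lambda^{O(1)}$ members. The members are unions of patches and can be listed in time $\lambda^{O(1)}$.*

*Proof.* Lift each patch center $x$ of the cell to $(x,|x|^2)\in\mathbb R^{d+1}$. For $\sigma\subseteq\mathbb R^{d+1}$, let $\Delta(\sigma)$ consist of the sites of the patches whose lifted center lies in $\sigma$. Let $\mathcal D$ contain all $\Delta(\sigma)$ for which $\sigma$ is an intersection of at most $k(d+2)$ closed half-spaces.

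Half-spaces in $\mathbb R^{d+1}$ have VC dimension $d+2$, so they cut out at most $(q^d+1)^{d+2}$ subsets of the lifted centers. These subsets can be listed by adding centers one at a time and testing each extension with a linear program in fixed dimension. This gives the bounds on size and time.

Now fix $y$ and a neighbor $B_i$ that holds $n'$ points of $y$. Give these points distinct margins $\eta_b\in(\eta/2,\eta]$. The function $|x-b|^2$ is affine in the lifted coordinates, so the spheres $|x-b|=\rho\pm\eta_b$ become $2n'$ distinct hyperplanes. Apply the cutting lemma, and let $\sigma$ be one of its polyhedra.

For at least $n'/2$ of the points $b$, neither hyperplane of $b$ meets the interior of $\sigma$. For such a $b$, one of the following holds simultaneously for all patch centers $x$ that lift into $\sigma$:
$$|x-b|\le\rho-\eta_b,\qquad |x-b|\ge\rho+\eta_b,\qquad \big||x-b|-\rho\big|\le\eta_b.$$
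Every point of a patch is within $\eta/2$ of its center. So in the first two cases $\Delta(\sigma)$ decides $b$. In the third case the patches lie in a shell of half-width $2\eta$, and $w(\Delta(\sigma))\le2\lambda b_d\eta\le1$.

Thus $\Delta(\sigma)$ has weight at most 1 or decides at least half of the points in $B_i$. Both properties pass to subsets. Intersecting one polyhedron for each neighbor gives at most $K=K_0^k$ members of $\mathcal D$ that cover the cell as required. ∎

### 3.3 Splitting the window

Cells are now removed in nested dissection order [9]. Separators made of cliques are used in a similar way for optimization problems in [5].

> **Cluster-stitch**(block of cells, weights)
>
> 1. If the block is empty, return the empty configuration.
> 2. In each coordinate direction, mark the central slab that is $\kappa$ cells thick. Mark the whole block if it is thinner than that.
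> 3. If a marked cell remains, apply Remove-cell to it. Answer each subcall by running line 3 on the remaining cells, with the requested weights.
> 4. If no marked cell remains, run Cluster-stitch independently on each of the at most $2^d$ remaining blocks, and return the union.

*Proof of Theorem 1.* No site in one block of line 4 is close to a site in another, so the model factors over these blocks. By Lemma 3 and induction on the number of cells, Cluster-stitch is exact.

By Lemmas 3 and 5, one removal makes at most $\Gamma=(\lambda e^m)^{O(1)}$ subcalls on average. Its other steps have expected cost at most $\Gamma V$, where $V=(\lambda L)^{O(1)}$. Both bounds hold uniformly over all lowered weights. Subcalls use fresh randomness. So if every subcall has expected cost at most $T$, the removal has expected cost at most $\Gamma(T+V)$.

Let $T(\ell)$ be the supremum of the expected cost over blocks with at most $\ell$ cells per side and over all lowered weights, with $T(0)=0$. At most $d\kappa\ell^{d-1}$ cells are marked, and the remaining blocks have at most $\lfloor\ell/2\rfloor$ cells per side. Hence
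$$T(\ell)+V\le(2\Gamma)^{d\kappa\ell^{d-1}}\,2^{d+1}\,\big(T(\lfloor\ell/2\rfloor)+V\big).$$
For $d\ge2$ one has $\sum_{i\ge0}(\ell/2^i)^{d-1}\le2\ell^{d-1}$, and so
$$T(\ell)\le(2\Gamma)^{2d\kappa\ell^{d-1}}(2\ell)^{d+1}V.$$
With $\ell=\lceil2\sqrt d\,L\rceil$, this is $(\lambda e^m)^{O(L^{d-1})}$.

By Lemma 4, at most two rounds of Strauss-from-sites are needed on average. Its lines 2 and 3 cost $O(1+|X|^2)$, whose mean is $(\lambda L)^{O(1)}$ by the comparison with the Poisson process used in that lemma. ∎

## 4 A lower bound

The *randomized exponential time hypothesis* (rETH) asserts that, for some $c>0$, no bounded-error algorithm solves 3-SAT on $n$ variables in time $O(2^{cn})$. Time in this section is measured on a randomized Turing machine.

**Theorem 2.** *Assume rETH, and fix a rational $\gamma\in(0,1)$. Consider inputs consisting of $\lambda\ge2$, $L$, and a union $S\subseteq[0,L]^2$ of axis-parallel squares, with rational data of total length $s$. No algorithm generates the number of points of the Strauss process on $S$, to within total variation distance $1/4$, in expected time $\varphi(L)(\lambda s)^{o(L)}$ for a computable function $\varphi$.*

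The reduction is from *Grid Tiling*. An instance consists of nonempty sets $T_{ij}\subseteq\{1,\dots,\nu\}^2$ for $0\le i,j<N$, where $\nu\ge2$. It asks for pairs $(a_{ij},b_{ij})\in T_{ij}$ with $a_{ij}=a_{i+1,j}$ and $b_{ij}=b_{i,j+1}$ whenever the indices are in range. Under the exponential time hypothesis there is no algorithm for it with running time $\varphi(N)\nu^{o(N)}$ [4, §14.4]. The reductions behind this are deterministic, so under rETH the same holds for bounded-error algorithms.

The ring gadget and the embedding below follow the lower bound for disjoint unit disks in [15] and [4, §14.4]. The additional step is the estimate of the normalizing constant, which rests on (5).

### 4.1 The window

For each $(i,j)$, form a *ring* of twelve lattice points $v=(4i+i',4j+j')$, where $0\le i',j'\le3$ and at least one of $i',j'$ is $0$ or $3$. These $J=12N^2$ lattice points index the cells. Cell $v$ has one site for each $(a,b)\in T_{ij}$. With $\zeta=(a-1)\nu+b$, the site has the following offset $o=(o_1,o_2)$.

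| | $0$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|
| $o_1$, by the value of $j'$ | $\zeta+3\nu^2i$ | $a$ | $-a$ | $-\zeta+3\nu^2i$ |
| $o_2$, by the value of $i'$ | $-\zeta+3\nu^2j$ | $b$ | $-b$ | $\zeta+3\nu^2j$ |

All entries have absolute value at most $U=3\nu^2N$, and different sites of a cell have different offsets. Put $\epsilon=1/(20U^2)$. Represent each site by a square of side $\epsilon/8$ centered at $(1+\epsilon/2)v+\epsilon o$. Let $S$ be the union of these disjoint squares. After a translation it fits in $[0,5N]^2$.

Points of the same cell are within distance 1. Points of distinct cells that are not lattice neighbors are farther apart than 1. Now take a site of $v$ with offset $o$ and a site of $v+e_l$ with offset $o'$, where $l\in\{1,2\}$. If $o_l\le o'_l$, all distances between their squares are at least $1+3\epsilon/8$. If $o_l>o'_l$, all squared distances are at most $(1-3\epsilon/8)^2+(3\epsilon U)^2<1$.

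The counts in the squares therefore follow a site model in which two such sites are close exactly when $o_l>o'_l$. Write its common site weight $\lambda\epsilon^2/64$ as $e^{\beta M}$, and let $f(M)=\log Z$.

A *free family* assigns to each cell $v$ a possibly empty set $\Delta_v$ of its sites, with no close pair between different cells. Let
$$G(M)=\max_{\text{free families}}\ \frac1{2\beta}\sum_{v:\Delta_v\ne\emptyset}\theta_v^2,\qquad\text{where }\theta_v=\beta M+\log|\Delta_v|.$$

**Lemma 6.** *For $M\ge M_0:=2+100\beta^{-1}\log\nu$, one has $|f(M)-G(M)|=O(JM\log M)$, where the constant depends only on $\gamma$.*

*Proof.* Restricting all points to a free family gives $Z\ge\prod_{v:\Delta_v\neq\emptyset}Q(e^{\theta_v})$. The lower bound on $f$ then follows from (1).

For the upper bound, take $k=4$. Let $\mathcal D$ consist of the subsets of a cell obtained by restricting each offset coordinate to an interval, so that $|\mathcal D|\le\nu^8+1$. Given $y$, let $t$ be a median of $o_1$ over its points in the right-hand neighbor, or any number if there are none. The sites with $o_1\le t$ are close to none of the points with $o_1\ge t$. The sites with $o_1>t$ are close to all of the points with $o_1\le t$. So both parts decide at least half of the points in that neighbor. Splitting symmetrically for all four neighbors shows that $\mathcal D$ is a $16$-family.

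Cell weights are at most $\nu^2e^{\beta M}$. With this number in the role of $\lambda$ in Section 2, one gets $m=O(M)$ and $R=e^{O(M)}$.

Apply (5) and (3) to the cells in turn. This selects a cluster for each cell $v$, with count $n_v$, and loses a factor $e^{O(M)}$ each time. When $v$ is reached, each of its sites of positive current weight is decided by the sets of all earlier clusters. If $n_v>0$, sort the positive-weight sites in the set of its cluster into at most 16 classes, according to which earlier sets they are close to. Let $\Delta_v$ be the heaviest class. Passing to it loses a further factor of at most $16^m$.

Between any two of the sets $\Delta_v$, either all pairs are close or none are. In the first case call the two cells *joined*. Using $n_v=O(M)$ and dropping the factorials,
$$f(M)\le O(JM)+\sum_v\Big(n_v\theta_v-\frac\beta2n_v^2\Big)-\beta\sum_{\{v,v'\}\text{ joined}}n_vn_{v'},$$
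where the sums run over cells with positive counts.

Now use the shifting argument of Motzkin and Straus [19], allowing real $n_v\ge0$. If $v$ and $v'$ are joined and $n_v+n_{v'}$ is held fixed, the two sums together are affine in $n_v$. So one of the two counts can be made zero without decreasing the bound. Repeat until no two cells with positive counts are joined. The surviving sets form a free family, and each contributes at most $\theta_v^2/(2\beta)$. ∎

### 4.2 Counting the points

*Proof of Theorem 2.* Consider a free family in which all twelve sets of some ring are nonempty, and pick one site from each. The inequalities $o_l\le o'_l$ make $\zeta$ nondecreasing counterclockwise around the ring, so $\zeta$ is constant. Hence the twelve sets are singletons carrying the same pair $(a,b)$.

Between horizontally adjacent complete rings, rows 1 and 2 force equal values of $a$. Between vertically adjacent ones, columns 1 and 2 force equal values of $b$. The inequalities between corners of different rings always hold. So a free family with no empty set exists exactly when the instance has a solution, and such a family has value $\beta JM^2/2$.

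Suppose a free family has $x\ge1$ empty sets. At most $11x$ of its sets have more than one element, and $\beta^{-1}\log|\Delta_v|\le M/50$ for $M\ge M_0$. Since $11(1.02^2-1)<1$, its value is at most $\beta JM^2/2$. The derivative of its value in $M$ is at most
$$\beta(J-x+11x/50)M\le\beta(J-\tfrac12)M.$$
Therefore, for $M\ge M_0$ and $h\ge0$:

- if there is a solution, then $G(M)=\beta JM^2/2$;
- if there is none, then $G(M+h)-G(M)\le\beta(J-\tfrac12)(Mh+h^2/2)$.

Take $M\ge2M_0$ and $h=M/(4J)$. Draw the number of points $|X|$, and report a solution when $|X|>(J-\frac14)M$. Note that
$$\mathbb Ee^{\pm\beta h|X|}=e^{f(M\pm h)-f(M)}.$$
By Markov's inequality and Lemma 6, in either case the report is wrong with probability at most
$$\exp\Big(-\frac{\beta hM}4+\frac{\beta Jh^2}2+O(JM\log M)\Big)=\exp\Big(-\frac{\beta M^2}{32J}+O(JM\log M)\Big).$$
This is below $1/20$ once $M$ also exceeds a computable function of $N$.

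Choose $M$ just large enough to meet both requirements, with $e^{\beta M}$ an integer. Then $L=5N$, and $\lambda s\le\varphi_1(N)\nu^{O(1)}$ for a computable $\varphi_1$. Run the supposed sampler, and stop it at twenty times the bound on its expected running time. The total error probability is at most $1/4+1/20+1/20<1/2$. This decides Grid Tiling with bounded error in time $\varphi_2(N)\nu^{o(N)}$ for a computable $\varphi_2$, contradicting rETH. ∎

## 5 Conclusion

Cluster stitching generates exactly from the Strauss process at every intensity in expected time $\lambda^{O(L^{d-1})}$. Under rETH, the order of this exponent is the best possible for the soft-core process on general planar windows. The lower bound says nothing about square windows with constant rate, or about $\gamma=0$. The constant $\alpha_d$ produced by the proof is very large, and the method has not been implemented, so no gain over stitching at practical parameter values is claimed.
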